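\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[numbers]{natbib}
\usepackage{hyperref}
\setlist{itemsep=1pt,topsep=3pt}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\dist}{dist}

\title{Two Vectors per Dimension: The Asymptotic Minimum Size of State-Independent Contextuality Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How many rank-one tests are needed to show that every state of a $d$-level quantum system is contextual? Is a Kochen--Specker (KS) set the cheapest way to show it?
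In dimension three the answers are known. The smallest state-independent contextuality (SI-C) set has 13 vectors, and a KS set needs at least 25. For large $d$, the bounds that we know of left the SI-C minimum between about $d$ and $7d/2$.
We determine it asymptotically: \emph{the smallest SI-C set in dimension $d$ has $2d+o(d)$ vectors}. Every SI-C set in $\C^d$ has at least $2d+1$ vectors, and $\R^d$ contains one with $2d+O(d^{1-c})$ vectors, for an absolute constant $c>0$.
The main work is the construction. It starts from vectors indexed by a hypercube, with an orthogonal pair among any three. These vectors exceed the classical bound on all but a small fraction of the dimensions. A few further vectors repair the remaining dimensions and leave the classical bound unchanged.
We also show that, for large $d$, a minimum SI-C set has almost no basis structure: if it contains any orthonormal bases, then they all share $d-o(d)$ vectors. Such a set is never a KS set, and every KS set is larger by a factor of at least $3/2-o(1)$. The proofs use no computer search.
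\end{abstract}

\section{Introduction}
\label{sec:intro}

The Kochen--Specker theorem~\citep{ks} has a finite proof in every dimension $d\ge3$. The size of the smallest proof measures how much structure contextuality needs. Exact results on this size have come mostly from exhaustive search. Li and Ganesh~\citep{liganesh} recently raised the lower bound for KS sets in $\R^3$ to 25, by searching over the hypergraphs of bases. But a search treats finitely many sizes. It cannot say how the minimum grows with the dimension, or whether the smallest proofs are built from bases at all.

\begin{center}
\fbox{\begin{minipage}{0.94\linewidth}\small
\textbf{Key question.} What is the smallest set of vectors in dimension $d$ that refutes non-contextuality for every quantum state? We ask for two things when $d$ is large. (i)~Its size, with the correct leading constant. (ii)~Its basis structure, and in particular whether it is a KS set.
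\end{minipage}}
\end{center}

\paragraph{The problem.} A set of vectors is an \emph{SI-C set} if its projectors support a non-contextuality inequality that all states violate (Section~\ref{sec:bg}). Every KS set is an SI-C set. Yu and Oh~\citep{yuoh} found an SI-C set of 13 vectors in $\R^3$ that is not a KS set, and no SI-C set in any dimension is smaller~\citep{ckb,ckp}. Cabello~\citep{cabello2012} asked for the minimum in each dimension $d\ge4$. Write $s_\R(d)$ and $s_\C(d)$ for the minimum in $\R^d$ and in $\C^d$. The best constructions that we know of for large $d$ are direct sums of a fixed small set. They use $7/2$ or more vectors per dimension (Table~\ref{tab:position}).

\paragraph{Two obstacles.} To approach two vectors per dimension, it is natural to take a set in which any three vectors include an orthogonal pair. A non-contextual model then makes at most two vectors true. First, such a set is never enough. It has at most $2d$ vectors~\citep{rosenfeld}, so the sum of its projectors cannot exceed 2 on every state. Second, extra vectors tend to cost as much as they gain. If a new vector can be true together with two old ones, then it raises the classical bound by its full weight. It raises the quantum value in one direction only.

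\paragraph{Our approach.} We accept the first obstacle on a small subspace. A polynomial on the hypercube gives a \emph{core} whose projectors sum to slightly more than 2 on almost all dimensions. The same polynomial gives \emph{repair vectors}, none of which can be true together with two core vectors. A sparse random sample of them covers the whole deficit of the core. Finally, tensor \emph{labels} ensure that at most five repair vectors are true together (Section~\ref{sec:construction}).

\paragraph{Results.} There is an absolute constant $c>0$ such that, for $d\ge3$,
\[
2d+1\;\le\; s_\C(d)\;\le\; s_\R(d)\;\le\; 2d+O(d^{1-c}).
\]
Thus state-independent contextuality costs asymptotically two rank-one tests per dimension, over both fields.

\paragraph{Contributions.}
\begin{enumerate}
\item \textbf{A construction} of real SI-C sets with $2d+O(d^{1-c})$ vectors in every dimension $d\ge3$ (Section~\ref{sec:construction} and Theorem~\ref{thm:upper}). This is the principal result.
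\item \textbf{A matching lower bound} of $2d+1$ for all SI-C sets in $\C^d$ (Theorem~\ref{thm:lower}).
\item \textbf{The basis structure of minimum sets.} For large $d$, any bases in a minimum SI-C set share $d-O(d^{1-c})$ vectors. Hence the gap between SI-C sets and KS sets, known in dimension three, recurs in every large dimension (Theorem~\ref{thm:bases} and Corollary~\ref{cor:gap}).
\end{enumerate}

\begin{table}[t]
\caption{Positioning. Bounds on the minimum number of vectors. An upper bound for KS sets is also an upper bound for SI-C sets.}
\label{tab:position}
\centering\footnotesize
\begin{tabular}{lllcc}
\toprule
 & sets & space & lower bound & upper bound\\
\midrule
Li--Ganesh~\citep{liganesh}; Conway--Kochen~\citep{peresbook} & KS & $\R^3$ & 25 & 31\\
Bu--Wu--Xu~\citep{bwx} & KS & $\C^d$, $d\ge4$ & $\lfloor 3d/2\rfloor+11$ & ---\\
direct sums~\citep{zp} of the 21-vector set~\citep{lbpc} & KS & $\C^d$ & --- & $7d/2+O(1)$\\
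Cabello--Kleinmann--Portillo~\citep{ckp} & SI-C & $\C^d$ & 13 & ---\\
Yu--Oh~\citep{yuoh2} & SI-C & $\R^d$, $d\ge6$ & --- & $5d-2\lfloor d/3\rfloor$\\
\midrule
this paper & SI-C & $\R^d$ and $\C^d$ & $2d+1$ & $2d+O(d^{1-c})$\\
\bottomrule
\end{tabular}
\end{table}

\section{Background and related work}
\label{sec:bg}

\paragraph{SI-C sets.} Let $V\subset\C^d$ be a finite set of pairwise non-parallel unit vectors. A subset of $V$ is \emph{stable} if no two of its vectors are orthogonal. A \emph{basis} of $V$ is a set of $d$ pairwise orthogonal vectors in $V$. For Hermitian matrices, $A\succ B$ means that $A-B$ is positive definite.

\begin{definition}[SI-C set]\label{def:sic}
A \emph{witness} for $V$ is a family of weights $w_v\ge0$ such that
\[
\sum_{v\in A}w_v\le 1\quad\text{for every stable }A\subseteq V,
\qquad\text{and}\qquad
F:=\sum_{v\in V}w_v\,vv^*\succ\Id .
\]
The set $V$ is an \emph{SI-C set} if it has a witness.
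\end{definition}

\noindent Up to rescaling the weights, this is the criterion of Cabello, Kleinmann and Budroni~\citep[Theorem~3]{ckb}. They prove that it holds exactly when some non-contextuality inequality for the projectors $vv^*$ is violated by every state. Note that a witness has $w_v\le1$, and $w_u+w_v\le1$ for distinct non-orthogonal $u,v$.

We use two simple operations. The first is \emph{merging}. Suppose that an indexed family of unit vectors, possibly with parallel members, has weights as in Definition~\ref{def:sic}. Replace each class of parallel members by one vector with the total weight. The result is an SI-C set, because a stable set stays stable when we add all parallel copies of its vectors. The second is the \emph{direct sum}~\citep{zp,yuoh2}. Place two SI-C sets in orthogonal summands and keep their weights. A stable set lies in one summand, so
\begin{equation}\label{eq:sum}
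s_\R(a+b)\le s_\R(a)+s_\R(b).
\end{equation}

\paragraph{KS sets.} The set $V$ is a \emph{KS set} if no stable subset meets every basis. This is the same as having no 010-colouring. A KS set with $b$ bases has $b\ge2$, and it is an SI-C set: let $w_v$ be the number of bases that contain $v$, divided by $b-1$. The minimum KS set in $\R^3$ has between 25 and 31 vectors~\citep{liganesh,peresbook}. Bu, Wu and Xu~\citep{bwx} extended the lower bound of 25 to $\C^3$. They also showed that the minimum is 18 in $\C^4$ and 21 in $\C^6$. Li, Bright, Trandafir, Cabello and Ganesh~\citep{satnauty} study small KS sets that contain the smallest SI-C set.

\paragraph{Previous bounds for SI-C sets.} Yu and Oh~\citep{yuoh,yuoh2} give real SI-C sets with 13, 18 and 25 vectors for $d=3,4,5$, and with $5d-2\lfloor d/3\rfloor$ vectors for $d\ge6$. We need only the consequence
\begin{equation}\label{eq:small}
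s_\R(d)\le 5d\qquad(d\ge3).
\end{equation}
The preprint~\citep{cabello2012} states an upper bound of $d+10$. It predates~\citep{ckb}, which separates SI-C sets from a weaker condition on the orthogonality graph. Theorem~\ref{thm:lower} shows that no bound $d+O(1)$ holds under Definition~\ref{def:sic}.

\paragraph{Tools.} Rosenfeld~\citep{rosenfeld} proved that a set in $\R^d$ with no stable triple has at most $2d$ vectors. Our core uses the duality between low-degree polynomials and small Hamming distances, as in Delsarte's method~\citep{delsarte}. Golovnev and Haviv~\citep{gh} use polynomials to build low-rank matrices on related Kneser-type graphs. Our sampling step follows spectral sparsification~\citep{ss}, in the regularised form known as ridge leverage sampling~\citep{am}. Our labels apply the random tensor products of Alon and Szegedy~\citep{as} to the Peres--Mermin square~\citep{peres1990,mermin1990}. We use two published tail bounds.
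\begin{itemize}
\item \emph{Hoeffding's inequality}~\citep{hoeffding}. For a uniformly random $S\subseteq\{1,\dots,m\}$ and $a>0$, we have $\Pr\bigl[\,\bigl||S|-m/2\bigr|\ge a\,\bigr]\le2e^{-2a^2/m}$.
\item \emph{The matrix Chernoff bound}~\citep[Theorem~1.1]{tropp}. Let $X_1,\dots,X_k$ be independent random positive semidefinite $\ell\times\ell$ matrices with $\|X_i\|\le R$ and $\sum_i\mathbb{E}X_i=\Id$. Then
\begin{equation}\label{eq:chernoff}
\Pr\Bigl[\lambda_{\min}\Bigl(\sum_iX_i\Bigr)\le\tfrac12\Bigr]\le \ell\,(2/e)^{1/(2R)}\le\ell\,e^{-1/(8R)}.
\end{equation}
\end{itemize}

\section{The construction}
\label{sec:construction}

Fix an even integer $L\ge4$. Put $m=12L$ and $N=2^m$. For $S\subseteq\{1,\dots,m\}$ and $x\in\{0,1\}^m$ let
\[
\chi_S(x)=(-1)^{\sum_{i\in S}x_i},\qquad z(S)=|S|-6L .
\]
We add points of the cube modulo 2. We write $\dist$ for Hamming distance and $\mathbf 1$ for the all-ones point. Thus $(-1)^{z(S)}=\chi_S(\mathbf 1)$. For a function $f$ of the integer $z$, we abbreviate $f(z(S))$ to $f(S)$.

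\begin{lemma}\label{lem:fourier}
Let $f$ be a polynomial of degree at most $\ell$. If $x$ has more than $\ell$ ones, then $\sum_Sf(S)\chi_S(x)=0$.
\end{lemma}
\begin{proof}
The function $S\mapsto f(S)$ is a linear combination of indicators of the events $S\supseteq S_0$ with $|S_0|\le\ell$. For each such $S_0$, choose $i\notin S_0$ with $x_i=1$. Adding or removing $i$ preserves the event and reverses the sign of $\chi_S(x)$.
\end{proof}

\paragraph{The polynomials.} Define
\[
g(z)=\kappa\prod_{j=-L/2}^{L/2}(z-2j),\qquad h(z)=(z/L)^{L/2},\qquad r=gh,\qquad q=g^2(h^2-1).
\]
Here $\kappa>0$ is so small that $|q(z)|\le1$ for all integers $|z|\le6L$. The degrees are $\deg r=3L/2+1$ and $\deg q=3L+2$. For integers $z$ put
\begin{equation}\label{eq:lambda}
\lambda(z)=1-(-1)^z\bigl(1-q(z)\bigr)=
\begin{cases}q(z)&z\text{ even},\\ 2-q(z)&z\text{ odd}.\end{cases}
\end{equation}
The sets $S$ fall into three classes, according to $z=z(S)$.
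\begin{itemize}
\item \emph{Null:} $z$ is even and $|z|\le L$. Here $g=0$, so $\lambda=r=0$.
\item \emph{Inner:} $z$ is odd and $|z|<L$. Here $g\ne0$ and $h^2\le(1-1/L)^L\le\frac12$. So $q<0$ and $\lambda=2+|q|>2$.
\item \emph{Outer:} $|z|>L$. Here $g\neq0$ and $h^2\ge(1+1/L)^L\ge2$. So $0<q\le1$ and $0<\lambda<2$.
\end{itemize}
Let $\mathcal S$ be the family of inner and outer sets. It contains every set of odd size, so $N/2\le|\mathcal S|\le N$.

\paragraph{Stage 1: core vectors and repair vectors.} For $x\in\{0,1\}^m$ define the core vector $u_x$ and the repair vector $p_x$ in $\R^{\mathcal S}$ by
\[
u_x(S)=\sqrt{\frac{\lambda(S)}{N}}\;\chi_S(x),\qquad
p_x(S)=\frac{r(S)}{\sqrt{N\lambda(S)}}\;\chi_S(x).
\]

\begin{lemma}[orthogonality]\label{lem:orth}
Each $u_x$ is a unit vector. Let $x\neq x'$, and suppose that $u_x$ and $u_{x'}$ are not orthogonal. Then every $u_y$ with $y\notin\{x,x'\}$, and every $p_y$, is orthogonal to $u_x$ or to $u_{x'}$.
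\end{lemma}
\begin{proof}
Both $\lambda$ and $r$ vanish on null sets, so the sums below may run over all $S$. By \eqref{eq:lambda},
\[
\ip{u_x}{u_y}=\frac1N\sum_S\chi_S(x+y)-\frac1N\sum_S\bigl(1-q(S)\bigr)\chi_S(x+y+\mathbf 1).
\]
The first term is 1 if $x=y$ and 0 otherwise. By Lemma~\ref{lem:fourier}, the second term vanishes when $m-\dist(x,y)>3L+2$. Hence $\|u_x\|=1$. Also, if $x\ne y$ and $\ip{u_x}{u_y}\ne0$, then
\begin{equation}\label{eq:far}
\dist(x,y)\ge9L-2>8L .
\end{equation}
The three distances between three points of the cube sum to at most $2m=24L$. So they cannot all satisfy \eqref{eq:far}. This proves the claim for $u_y$.

Next, $\ip{p_y}{u_x}=\frac1N\sum_Sr(S)\chi_S(x+y)$. By Lemma~\ref{lem:fourier} this vanishes unless $\dist(x,y)\le3L/2+1$. If $p_y$ were orthogonal to neither $u_x$ nor $u_{x'}$, then $\dist(x,x')\le3L+2$. This contradicts \eqref{eq:far}.
\end{proof}

The characters $\chi_S$ are orthogonal. Therefore
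\[
\sum_xu_xu_x^{\mathsf T}=\diag(\lambda)=2\,\Id+D_+-D_-,\qquad
\sum_xp_xp_x^{\mathsf T}=\diag(r^2/\lambda)=:M .
\]
The \emph{surplus} $D_+$ is the diagonal matrix with entries $|q(S)|$ on inner sets and 0 on outer sets. The \emph{deficit} $D_-$ has entries $2-\lambda(S)$ on outer sets and 0 on inner sets. The next lemma says that $M$ covers the deficit, and that $M$ is much smaller than the surplus on most coordinates.

\begin{lemma}[spectrum]\label{lem:spectrum}
Let $\Lambda=D_++4M$, and let $T=\sum_S\min\{1,h(S)^2\}$, where the sum runs over all $N$ sets. Then $\Lambda$ is positive definite, and
\[
\tfrac12\Lambda\succ D_-,\qquad \tr M\le2T,\qquad \tr(M\Lambda^{-1})\le T,\qquad 1\le T\le3Ne^{-L/24}.
\]
\end{lemma}
\begin{proof}
All the matrices are diagonal. Write $\gamma=r^2/\lambda$ for an entry of $M$.

On an outer set, $r^2=q\,h^2/(h^2-1)$ lies in $[q,2q]$. If $z$ is even, then $\lambda=q$. So $1\le\gamma\le2$, and the deficit is $2-q<2\gamma$. If $z$ is odd, then $1\le\lambda<2$. So $q/2<\gamma\le2$, and the deficit is $q<2\gamma$. In both cases the entry of $\Lambda$ is $4\gamma>0$, the entry of $M\Lambda^{-1}$ is $\frac14$, and the set contributes 1 to $T$.

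On an inner set, $r^2=|q|\,h^2/(1-h^2)\le2|q|h^2$ and $\lambda>2$. So $\gamma\le|q|h^2\le h^2$. The entry of $\Lambda$ is at least $|q|>0$, and the deficit is 0. The entry of $M\Lambda^{-1}$ is at most $h^2$, and the set contributes $h^2$ to $T$.

This proves positivity and the first three inequalities. The empty set is outer, so $T\ge1$. By Hoeffding's inequality, at most $2Ne^{-L/24}$ sets have $|z|\ge L/2$. Every other set has $h^2\le2^{-L}\le e^{-L/24}$. This gives the upper bound on $T$.
\end{proof}

\paragraph{Stage 2: sample the repair vectors.} Using all $N$ repair vectors would double the size of the set. A small fraction of them is enough.

\begin{lemma}[sparse repair]\label{lem:sample}
Let $k=\lceil400LT\rceil$, so that $k\le1201\,Le^{-L/24}N$. There are points $x_1,\dots,x_k$ of the cube such that the unit vectors $\hat p_i=p_{x_i}/\|p_{x_i}\|$ satisfy
\[
\sum_xu_xu_x^{\mathsf T}+\frac15\sum_{i=1}^k\hat p_i\hat p_i^{\mathsf T}\succ2\,\Id .
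\]
\end{lemma}
\begin{proof}
Choose the $x_i$ independently and uniformly. Put
\[
X_i=\frac1k\,\Lambda^{-1/2}\bigl(D_++4N\,p_{x_i}p_{x_i}^{\mathsf T}\bigr)\Lambda^{-1/2}.
\]
These matrices are positive semidefinite, and $\sum_i\mathbb{E}X_i=\Id$. For every $x$, the number $Np_x(S)^2$ is the entry of $M$ at $S$. Hence
\[
N\,p_x^{\mathsf T}\Lambda^{-1}p_x=\tr(M\Lambda^{-1})\le T,\qquad 0<N\|p_x\|^2=\tr M\le2T .
\]
It follows that $\|X_i\|\le(1+4T)/k\le5T/k$. The probability in \eqref{eq:chernoff} is then at most $Ne^{-k/(40T)}\le2^{12L}e^{-10L}<1$. So some choice of points has $\sum_iX_i\succ\frac12\Id$. For this choice, Lemma~\ref{lem:spectrum} gives
\[
D_++\frac{4N}{k}\sum_ip_{x_i}p_{x_i}^{\mathsf T}\succ\tfrac12\Lambda\succ D_- .
\]
Finally, $4N\|p_{x_i}\|^2/k\le8T/k\le\frac15$. Thus $D_+-D_-+\frac15\sum_i\hat p_i\hat p_i^{\mathsf T}\succ0$, as required.
\end{proof}

\paragraph{Stage 3: label the repair vectors.} A stable set could still contain many repair vectors. We prevent this with a second tensor factor. It multiplies the number of vectors and the dimension by the same amount.

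\begin{lemma}[labels]\label{lem:labels}
Let $k\ge6$ and $Q=4^t$, where $t=\lceil389\ln k\rceil$. There are orthonormal bases $A_1,\dots,A_k$ of $\R^Q$ with the following property. If $i_1,\dots,i_6$ are distinct and $a_j\in A_{i_j}$, then two of $a_1,\dots,a_6$ are orthogonal.
\end{lemma}
\begin{proof}
Consider the Peres--Mermin square of Pauli matrices,
\[
\begin{matrix}
\sigma_x\otimes\Id&\Id\otimes\sigma_x&\sigma_x\otimes\sigma_x\\
\Id\otimes\sigma_z&\sigma_z\otimes\Id&\sigma_z\otimes\sigma_z\\
\sigma_x\otimes\sigma_z&\sigma_z\otimes\sigma_x&\sigma_y\otimes\sigma_y
\end{matrix}
\]
The entries are real and symmetric, with eigenvalues $\pm1$. They commute along each row and each column. The last column has product $-\Id$, and the other five lines have product $\Id$. Choose a real orthonormal joint eigenbasis for each line, and call these bases $C_1,\dots,C_6$. Suppose that six vectors, one from each $C_j$, are pairwise non-orthogonal. A row vector and a column vector then have the same eigenvalue for their common entry. This assigns a sign to each of the nine entries. The product of the signs is $1$ by rows and $-1$ by columns, a contradiction.

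Now choose a random word $\omega_i\in\{1,\dots,6\}^t$ for each $i$, uniformly and independently. Let $A_i$ be the product basis $C_{\omega_i(1)}\otimes\dots\otimes C_{\omega_i(t)}$. Six given words show six different letters in a given position with probability $6!/6^6=5/324$. So the probability that some six words have no such position is at most $k^6e^{-5t/324}<1$. Fix words for which any six have such a position. In that position, two of $a_1,\dots,a_6$ have orthogonal factors.
\end{proof}

\begin{proposition}\label{prop:block}
For every even $L\ge4$, put $d_L=|\mathcal S|\,Q$, with $k$ and $Q$ from Lemmas~\ref{lem:sample} and~\ref{lem:labels}. Then
\[
s_\R(d_L)\le2d_L\bigl(1+1201\,Le^{-L/24}\bigr).
\]
\end{proposition}
\begin{proof}
Take the following indexed family of unit vectors in $\R^{\mathcal S}\otimes\R^Q$.
\begin{itemize}
\item Core members $u_x\otimes e$, with weight $\frac12$. Here $x\in\{0,1\}^m$ and $e$ is in the standard basis of $\R^Q$.
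\item Repair members $\hat p_i\otimes a$, with weight $\frac1{10}$. Here $1\le i\le k$ and $a\in A_i$.
\end{itemize}
By Lemma~\ref{lem:sample}, the weighted sum of their projectors is
\[
F=\frac12\Bigl(\sum_xu_xu_x^{\mathsf T}+\frac15\sum_i\hat p_i\hat p_i^{\mathsf T}\Bigr)\otimes\Id\succ\Id .
\]
Consider a stable subfamily. Its core members have the same $e$, and hence distinct $x$. By Lemma~\ref{lem:orth} there are at most two of them. If there are two, then the same lemma excludes every repair member, and the weight is 1. Suppose that there is at most one. The repair members have pairwise non-orthogonal second factors, and hence distinct $i$. By Lemma~\ref{lem:labels} there are at most five of them. The weight is then at most $\frac12+\frac5{10}=1$.

Merging parallel members gives an SI-C set with at most $(N+k)Q$ vectors. Since $NQ\le2d_L$, this number is at most $2d_L(1+k/N)$.
\end{proof}

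\section{Results}
\label{sec:results}

We answer three questions.
\textbf{Q1:} How small can an SI-C set be made in an arbitrary dimension?
\textbf{Q2:} Can the constant 2 be lowered?
\textbf{Q3:} Which bases can a minimum set contain?

\subsection{\texorpdfstring{Q1: $2d+o(d)$ real vectors suffice}{Q1: 2d+o(d) real vectors suffice}}

\begin{theorem}[Upper bound]\label{thm:upper}
There are absolute constants $c,C>0$ such that, for every $d\ge3$, there is an SI-C set in $\R^d$ with at most $2d+Cd^{1-c}$ vectors.
\end{theorem}
\begin{proof}
By \eqref{eq:small} we may assume that $d$ is large. For large $L$ we have $k\le N=2^{12L}$, so $t=O(L)$ in Lemma~\ref{lem:labels}. Hence there is an absolute constant $K\ge1$ with $d_L\le N4^t\le e^{KL}$ for all large even $L$.

Let $L$ be the largest even integer with $e^{KL}\le\sqrt d$. Write $d=a\,d_L+b$ with integers $a\ge0$ and $6\le b<d_L+6$. By \eqref{eq:sum}, \eqref{eq:small} and Proposition~\ref{prop:block},
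\[
s_\R(d)\le a\,s_\R(d_L)+5b\le2d+2402\,Le^{-L/24}\,d+5(\sqrt d+6).
\]
We have $L=(\ln d)/(2K)-O(1)$. So $Le^{-L/24}=O(d^{-c})$ for $c=1/(50K)$, and the theorem follows.
\end{proof}

\subsection{\texorpdfstring{Q2: every SI-C set has more than $2d$ vectors}{Q2: every SI-C set has more than 2d vectors}}

\begin{theorem}[Lower bound]\label{thm:lower}
Let $V\subset\C^d$ be an SI-C set, and let $F$ be the matrix of any witness. Then $|V|\ge2d\,\lambda_{\min}(F)$. In particular, $|V|\ge2d+1$.
\end{theorem}
\begin{proof}
Let $A\subseteq V$ be pairwise orthogonal. Let $\partial A$ be the set of vectors in $V\setminus A$ that are non-orthogonal to some vector of $A$. We claim that $|\partial A|\ge|A|$. If not, some unit vector $x\in\spn A$ is orthogonal to $\partial A$. It is then orthogonal to all of $V\setminus A$. So
\[
\ip{x}{Fx}=\sum_{v\in A}w_v|\ip{v}{x}|^2\le1,
\]
which contradicts $F\succ\Id$.

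For $\tau\ge0$ put $A_\tau=\{v:w_v>\frac12+\tau\}$ and $A'_\tau=\{v:w_v<\frac12-\tau\}$. Two distinct non-orthogonal vectors have total weight at most 1. Hence $A_\tau$ is pairwise orthogonal and $\partial A_\tau\subseteq A'_\tau$. By the claim, $|A_\tau|\le|A'_\tau|$. Therefore
\[
\sum_{v\in V}\bigl(w_v-\tfrac12\bigr)=\int_0^\infty\bigl(|A_\tau|-|A'_\tau|\bigr)\,d\tau\le0 .
\]
We conclude that $d<d\,\lambda_{\min}(F)\le\tr F=\sum_vw_v\le|V|/2$.
\end{proof}

Theorems~\ref{thm:upper} and~\ref{thm:lower} show that $s_\R(d)/d$ and $s_\C(d)/d$ both tend to 2.

\subsection{Q3: minimum sets have almost no basis structure}

The search of Li and Ganesh~\citep{liganesh} first fixes the hypergraph of bases and then adds the other orthogonalities. The next theorem shows that this hypergraph is nearly trivial for an SI-C set of size close to $2d$.

\begin{theorem}[Basis structure]\label{thm:bases}
Let $V\subset\C^d$ be an SI-C set that contains at least one basis. Then at least $3d-|V|$ vectors belong to every basis of $V$.
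\end{theorem}

The proof adds the bases one at a time and tracks a subspace of states on which they behave classically. Appendix~\ref{app:bases} gives it in full.

\begin{corollary}\label{cor:gap}
Let $d$ be sufficiently large, and let $V$ be a minimum SI-C set in $\R^d$ or in $\C^d$. Then either $V$ contains no basis, or all its bases share at least $d-Cd^{1-c}$ vectors. The set $V$ is not a KS set, and every KS set in $\C^d$ has at least $\bigl(\frac32-o(1)\bigr)|V|$ vectors.
\end{corollary}
\begin{proof}
Theorem~\ref{thm:upper} gives $|V|\le2d+Cd^{1-c}$. The first statement now follows from Theorem~\ref{thm:bases}. A KS set is an SI-C set and contains a basis. No vector lies in all its bases, since that vector alone would be a stable set meeting every basis. So Theorem~\ref{thm:bases} shows that its size is at least $3d$. This gives the other two statements.
\end{proof}

\section{Limitations}
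\label{sec:limits}

\begin{itemize}
\item \textbf{Small dimensions.} We have not optimised the constants. The construction improves on earlier sets only when $d$ is extremely large. The lower bound exceeds 13 from $d=7$ on. Nothing here narrows the interval $[25,31]$ for KS sets in dimension three.
\item \textbf{Size of the violation.} Our sets violate their inequality by a very small margin. A vanishing margin is unavoidable near the minimum: Theorem~\ref{thm:lower} gives $\lambda_{\min}(F)\le1+o(1)$ for every witness on $2d+o(d)$ vectors.
\item \textbf{The second-order term.} We do not know whether $s_\C(d)-2d$ is bounded. We also do not determine the leading constant for KS sets.
\item \textbf{Scope.} We count rank-one projectors. Projectors of higher rank give a different problem~\citep{xyk}. Stages 2 and 3 use the probabilistic method, so the sets are not explicit. The proofs have not been checked in a proof assistant.
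\end{itemize}

\section{Conclusion}

The smallest state-independent proof of contextuality by rank-one tests in dimension $d$ has $2d+o(d)$ vectors, and real vectors attain this size. For large $d$ it is not a KS set, and it contains essentially at most one basis. The sets that we construct come from a spectral effect. A core with no stable triple exceeds the classical bound on almost all dimensions, and a vanishing fraction of further vectors makes the violation hold for every state.

\appendix
\section{Proof of the basis-structure theorem}
\label{app:bases}

\paragraph{Types.} Let $B_1,\dots,B_b$ be the bases of $V$. At \emph{stage} $j$, where $1\le j\le b$, put
\[
U_j=B_1\cup\dots\cup B_j,\qquad I_j=B_1\cap\dots\cap B_j,\qquad [j]=\{1,\dots,j\}.
\]
The \emph{type} of $v\in U_j$ is the nonempty set $\{i\le j:v\in B_i\}$. Let $E_\alpha$ be the span of the vectors of type $\alpha$. Two distinct vectors whose types intersect lie in a common basis, so they are orthogonal.

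A \emph{split} is an unordered partition $\pi=\{\alpha,\beta\}$ of $[j]$ into two nonempty sets. Put $Z_\pi=E_\alpha\cap E_\beta$. Any other type meets $\alpha$ or $\beta$. Hence
\begin{equation}\label{eq:split}
Z_\pi\text{ is orthogonal to every vector of }U_j\text{ whose type is not in }\pi .
\end{equation}
Different splits have no part in common. So the spaces $Z_\pi$ are orthogonal to each other and to $I_j$. Let $Z_j$ be their direct sum, with $Z_1=0$.

Hajnal's lemma~\citep{hajnal} on families of maximum cliques gives $|U_j|+|I_j|\ge2d$. The next lemma follows the same one-at-a-time scheme, with an added geometric term.

\begin{lemma}\label{lem:potential}
For every $j$ we have $|U_j|+2|I_j|+\dim Z_j\ge3d$.
\end{lemma}
\begin{proof}
Equality holds for $j=1$. Consider the step from $j$ to $j+1$. Let $A=B_{j+1}\setminus U_j$ and $J=I_j\setminus B_{j+1}$. The union gains $|A|$ vectors and the intersection loses $|J|$. So it suffices to show that
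\begin{equation}\label{eq:step}
\dim Z_{j+1}\ge\dim Z_j-|A|+2|J| .
\end{equation}

A vector of $J$ is orthogonal to every other vector of $U_j$, and so to $B_{j+1}\setminus A$. Hence $\spn J\subseteq\spn A$. At stage $j+1$ the vectors of $J$ have type $[j]$, and those of $A$ have type $\{j+1\}$. Therefore $\spn J\subseteq Z_{j+1}$.

Let $Y=Z_j\cap A^\perp$. The space $Z_j$ is already orthogonal to the subspace $\spn J$ of $\spn A$. So
\[
\dim Y\ge\dim Z_j-\bigl(|A|-|J|\bigr).
\]
As $Y$ is orthogonal to $J$, inequality \eqref{eq:step} follows once we show that $Y\subseteq Z_{j+1}$.

For a type $\alpha$ at stage $j$, let $P_\alpha^+$ project onto the span of the vectors of type $\alpha$ that lie in $B_{j+1}$. Let $P_\alpha^-$ project onto the span of the other vectors of type $\alpha$. Take $y\in Y$, and write $y=\sum_\pi y_\pi$ with $y_\pi\in Z_\pi$. Expand $y$ in the basis $B_{j+1}$. Since $y\perp A$, property \eqref{eq:split} gives
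\[
\sum_\pi\|y_\pi\|^2=\|y\|^2=\sum_{\pi=\{\alpha,\beta\}}\bigl(\|P_\alpha^+y_\pi\|^2+\|P_\beta^+y_\pi\|^2\bigr).
\]
The projections $P_\alpha^+$ and $P_\beta^+$ come from disjoint subsets of $B_{j+1}$. By Bessel's inequality, each term on the right is at most $\|y_\pi\|^2$. So equality holds term by term, and
\[
y_\pi=P_\alpha^+y_\pi+P_\beta^+y_\pi .
\]
We also have $y_\pi=P_\beta^+y_\pi+P_\beta^-y_\pi$, because $y_\pi\in E_\beta$. Hence $P_\alpha^+y_\pi=P_\beta^-y_\pi$. At stage $j+1$ this vector lies in the spans of the types $\alpha\cup\{j+1\}$ and $\beta$, which form a split. So $P_\alpha^+y_\pi\in Z_{j+1}$. By symmetry $P_\beta^+y_\pi\in Z_{j+1}$. Thus $y\in Z_{j+1}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bases}]
Work at stage $b$, and fix a witness $w$ with matrix $F$. Suppose that $|I_b|<3d-|V|$. By Lemma~\ref{lem:potential},
\[
|V\setminus U_b|<3d-|I_b|-|U_b|\le|I_b|+\dim Z_b .
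\]
So some unit vector $x\in\spn I_b\oplus Z_b$ is orthogonal to $V\setminus U_b$. Write $x=x_0+\sum_\pi x_\pi$, with $x_0\in\spn I_b$ and $x_\pi\in Z_\pi$. The vector $x_0$ is orthogonal to $U_b\setminus I_b$. With \eqref{eq:split}, this gives
\[
\ip{x}{Fx}=\sum_{v\in I_b}w_v|\ip{v}{x_0}|^2+\sum_\pi\ \sum_{v\text{ of type in }\pi}w_v|\ip{v}{x_\pi}|^2 .
\]
The first sum is at most $\|x_0\|^2$. Now fix $\pi=\{\alpha,\beta\}$ and $\tau\in(0,1)$. Let $O_\tau$ consist of the vectors of type $\alpha$ with $w_v>\tau$ and the vectors of type $\beta$ with $w_v>1-\tau$. Two vectors of the same type are orthogonal. Two vectors of $O_\tau$ of different types have total weight above 1, so they are also orthogonal. Hence
\[
\sum_{v\in O_\tau}|\ip{v}{x_\pi}|^2\le\|x_\pi\|^2 .
\]
Integrating over $\tau\in(0,1)$ shows that the inner sum for $\pi$ is at most $\|x_\pi\|^2$. Therefore $\ip{x}{Fx}\le\|x\|^2=1$. This contradicts $F\succ\Id$.
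\end{proof}

\end{document}
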